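# Stochastic bifurcation with a complex critical exponent in FitzHugh-Nagumo ensembles subjected to multiplicative noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

We have determined the local form of the noise-induced Hopf bifurcation of the rest state in the infinite, globally coupled FitzHugh-Nagumo (FN) ensemble with linear multiplicative noise of strength $\alpha$ and no input. The results are proved for couplings $\alpha_c^2/8<J<5\alpha_c^2/6$, where $\alpha_c$ is the threshold, and for units whose intrinsic frequency is sufficiently large compared with their other coefficients. The leading nonlinear term of the amplitude equation is $\Gamma|A|^{q-1}A$, with $\Gamma\neq0$, $1<\mathrm{Re}\,q<3$ and $\mathrm{Im}\,q\neq0$. The bifurcation is therefore neither supercritical nor subcritical. At $\alpha=\alpha_c$ there are infinitely many disjoint trapping regions with geometrically decreasing amplitudes, each containing a periodic solution. Near the threshold, on either side, at least $\mathrm{const}\times\ln(1/|\alpha-\alpha_c|)$ of them remain, and the smallest periodic solution near the rest state has an amplitude of order $|\alpha-\alpha_c|^{1/(\mathrm{Re}\,q-1)}$. Any finite number of these oscillations survives sufficiently weak additive noise and constant input.

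## 1. INTRODUCTION

Ensembles of noisy FitzHugh-Nagumo (FN) units [1] are often analyzed by replacing the Fokker-Planck equation with finitely many ordinary differential equations for moments or expansion coefficients [2-4]. Hasegawa [5] extended this approach to multiplicative noise with the augmented moment method (AMM). He located stochastic bifurcations from the linear stability of the AMM equations, and found that the transition diagrams for additive and multiplicative noises are quite different. This leaves open what kind of bifurcation the ensemble itself undergoes, and whether a moment method can describe it.

The closest earlier results are the following.

(1) Noise can create periodic solutions of mean-field equations. This was proved by Scheutzow [6], and for FN ensembles with additive noise by Luçon and Poquet [7].

(2) For FN ensembles with nondegenerate additive noise, Faugeras and Veltz [8] have constructed a smooth center manifold. A Hopf point is then governed by the usual cubic normal form.

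(3) For one-variable Langevin ensembles with multiplicative noise, Birner *et al.* [9] and Muñoz *et al.* [10] showed that the order parameter may have a real, continuously varying exponent. Their calculations use the explicit stationary distribution, and no such formula is available for an oscillating ensemble.

(4) Power laws determined by a real zero of the moment Lyapunov function occur in random linear recursions [11] and in Baxendale's theory of the stochastic Hopf bifurcation of a single unit [12]. Complex exponents are known from problems with discrete scale invariance [13].

We will show that a collective Hopf bifurcation with multiplicative noise can have a *complex* critical exponent. The mechanism may be pictured as follows. A mean field of small amplitude $R$ keeps most units within a distance $O(R)$ of the rest state, but the noise carries a few of them into the nonlinear range. Such an excursion takes a time of order $\ln(1/R)$, during which the phase of the unit drifts relative to the mean field. The feedback from these units thus has a modulus which is a power of $R$ and a phase which is linear in $\ln R$. It alternately damps and amplifies the oscillation as $R\to0$.

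The aim of this paper is (i) to derive the resulting amplitude equation rigorously, and (ii) to prove that it produces infinitely many coexisting collective oscillations. We work with $N=\infty$, an explicit interval of couplings, and a sufficiently large intrinsic frequency. Two classical tools are used: Lyapunov functions corrected by averaging [14], and Kondrat'ev's Mellin-transform method for expansions at a singular point [15].

In Sec. 2 we introduce the model and derive the amplitude equation. The bifurcation is studied in Sec. 3. Section 4 discusses moment methods and the limits of our results, and Sec. 5 concludes. Three lemmas are proved in the Appendices.

## 2. FN ENSEMBLES

### 2.1 The model

The ensemble of Ref. [5] with linear multiplicative noise is

$$
\dot x_i=a_1x_i+f(x_i)-cy_i+\frac{J}{N-1}\sum_{j\ne i}(x_j-x_i)+I+\alpha x_i\circ\dot W_i+\beta\dot W_i',\qquad \dot y_i=bx_i-d\,y_i. \tag{1}
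$$

Here $f(x)=a_2x^2+a_3x^3$, $b,c>0$, the Brownian motions $W_i,W_i'$ are independent, and $\circ$ denotes the Stratonovich product. We put $\Omega=\sqrt{bc}$ and use $\sqrt{c/b}\,y$ as the new variable $y$. The $N=\infty$ ensemble is the following equation for $z=(x,y)$:

$$
\dot x=a_1x+f(x)-\Omega y+J(\mu_1-x)+I+\alpha x\circ\dot W+\beta\dot W',\qquad \dot y=\Omega x-d\,y, \tag{2}
$$

where $\mu_1(t)=\langle x_t\rangle$ and brackets denote expectations.

The drift is one-sided Lipschitz. Hence Eq. (2) has a unique solution for every initial law with a finite moment of order $K\ge2$ [16]. On bounded time intervals $\langle\sup_t|z_t|^K\rangle\le C(1+\langle|z_0|^K\rangle)$, and the solution depends continuously on $z_0$ in mean square. A solution is called periodic if its law is periodic in time. For $\beta=I=0$, the *rest state* $z=0$ is a solution.

Throughout the paper we fix $a_1,a_2,a_3,d,J$ with

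$$
a_3<0,\qquad d>0,\qquad \alpha_c^2:=2(d-a_1)>0,\qquad \frac{\alpha_c^2}{8}<J<\frac{5\alpha_c^2}{6}, \tag{3}
$$

and take $\Omega$ larger than a constant depending on these five numbers. The coefficient $a_2$ is arbitrary.

We define

$$
\epsilon=\frac{\alpha^2-\alpha_c^2}{2},\qquad \omega=\sqrt{\Omega^2-d^2},\qquad \ell(z)=x+\frac{i\omega-d}{\Omega}\,y,\qquad \kappa=1-\frac{id}{\omega},
$$

so that $x=\mathrm{Re}[\kappa\ell(z)]$. The complex mean $w(t)=\langle\ell(z_t)\rangle$ determines $\langle z_t\rangle$ and satisfies

$$
\dot w=i\omega w+\epsilon\mu_1+\langle f(x)\rangle+I,\qquad \mu_1=\mathrm{Re}(\kappa w). \tag{4}
$$

The linear part of Eq. (4) has a Hopf point at $\alpha=\alpha_c$.

Finally we put

$$
p=\frac23+\frac{8J}{3\alpha_c^2},\qquad P(\zeta)=\frac{3\alpha_c^2}{16}\Big(\zeta^2-p\zeta-\frac13\Big), \tag{5}
$$

and let $q_0$ be the positive zero of $P$. Condition (3) gives $1<p<q_0<3$ and $q_0<p+1$. We may therefore fix $\sigma$ and $s$ with

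$$
\max(1,q_0-1)<\sigma<s<\min(2,p). \tag{6}
$$

### 2.2 Amplitude equation

**Theorem 1.** *Assume (3), let $\Omega$ be sufficiently large, and let $\beta=I=0$. There are constants $K>3$, $B>0$, $\Gamma\in\mathbb C\setminus\{0\}$ and $q=q_1+iq_2$, a function $V$ comparable to $|z|^s+|z|^K$, and a function $\Psi$ with $|\Psi-\ell|\le CV$, such that*

$$
A(t)=\langle\Psi(z_t)\rangle,\qquad M(t)=\langle V(z_t)\rangle^{1/s}
$$

*have the following properties.*

*(a) While $M$ and $|\epsilon|$ stay below a fixed small constant, $M$ decays at a fixed exponential rate whenever $M\ge B|A|$, and the inequality $M\le B|A|$ persists once it holds.*

*(b) Let $\delta>0$, and let $T$ be a sufficiently large multiple of $2\pi/\omega$. If $R=|A(0)|$ and $|\epsilon|$ are small enough, depending on $\delta$ and $T$, and if $0<M(0)\le2BR$, then*

$$
\left|\frac{A(T)}{A(0)}-1-T\Big(\frac{\kappa\epsilon}{2}+\Gamma R^{\,q-1}\Big)\right|\le\delta\,T\big(|\epsilon|+R^{\,q_1-1}\big). \tag{7}
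$$

*(c) With $h_0=\alpha_c^2(q_0-1)^2/(8q_0)$, the exponent is*

$$
q=q_0+\frac{i\Delta}{P'(q_0)\,\Omega}+O(\Omega^{-2}),\qquad 
\Delta=\frac{h_0(h_0+4d)}{8}+\frac{\alpha_c^4(q_0-1)(q_0+3)}{256}>0. \tag{8}
$$

*In particular $1<q_1<3$ and $q_2>0$.*

The variable $A=w+O(M^s)$ is a corrected mean. Equation (7) is the precise meaning which we give to the amplitude equation

$$
\dot A\simeq\Big(i\omega+\frac{\kappa\epsilon}{2}\Big)A+\Gamma|A|^{q-1}A .
$$

### 2.3 Properties of the free unit

The *free unit* is Eq. (2) with $\alpha=\alpha_c$, $\beta=I=0$, and $\mu_1$ replaced by zero. We use polar coordinates $(r,\theta)$ and write $a=a_1-J$ and

$$
X=x\partial_x=\cos^2\theta\;r\partial_r-\sin\theta\cos\theta\;\partial_\theta .
$$

The generator of the free unit is

$$
L=L_0+f(x)\partial_x,\qquad L_0=\Omega\partial_\theta+\frac{\alpha_c^2}{2}X^2+(a+d)X-d\,r\partial_r. \tag{9}
$$

The operator $L_0$ commutes with dilations, and $L_0\ell=i\omega\ell-Jx$.

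Write $L=\frac12\alpha_c^2X^2+X_0$. Then $[X,X_0]=(xf'-f+\Omega y)\partial_x+\Omega x\partial_y$. For $x\ne0$, this field and $X$ span the plane. For $x=0$, it equals $\Omega y\partial_x$, while $[X_0,[X,X_0]]$ has the $y$-component $-2\Omega^2y$.

Thus $\partial_t-L$, $\partial_t-L_0$ and their adjoints satisfy Hörmander's bracket condition for $z\neq0$. We apply his theorem [17] to functions $e^{\lambda t}v(z)$ with $\lambda\in\mathbb C$. It shows that $\lambda-L$, $\lambda-L_0$ and their adjoints are hypoelliptic on $\mathbb R^2\setminus\{0\}$. It also gives, for some $\delta_0>0$ and all $j\geq0$,

$$
\|\chi v\|_{H^{j+\delta_0}}\le C\big(\|\chi_1(\lambda-L_0)v\|_{H^j}+\|\chi_1v\|_{L^2}\big). \tag{10}
$$

Here $\chi,\chi_1$ are cutoffs supported off the origin, with $\chi_1=1$ near the support of $\chi$.

In this subsection and the Appendices, a bound is called *uniform* if its constant does not depend on large $\Omega$. We do not need Eq. (10) to be uniform.

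**Lemma 1.** *There are $\gamma>0$ and an even integer $m\geq6$ with $K:=s+m\ge3+m/s$, and for large $\Omega$ a function $V$, smooth off the origin, such that uniformly*

$$
V\asymp r^s+r^K,\qquad r|\nabla V|+r^2|\nabla^2V|\le CV,\qquad LV\le-\gamma V. \tag{11}
$$

*The Jacobian $\mathcal U_t=\partial z_t/\partial z$ of the free unit started at $z$ satisfies, uniformly,*

$$
\big\langle|\mathcal U_t|^s(1+|z_t|^m)\big\rangle\le Ce^{-\gamma t}(1+|z|^m). \tag{12}
$$

The proof is given in Appendix A.

The exponent $q$ comes from homogeneous solutions of $L_0\Phi=i\omega\Phi$. We define operators $\mathcal T_\zeta$ on the circle by

$$
(L_0-i\omega)[r^\zeta v(\theta)]=r^\zeta\,\mathcal T_\zeta v .
$$

**Lemma 2.** *For large $\Omega$ there are a number $q$ satisfying Eq. (8) and a smooth function $g$ with $\mathcal T_qg=0$, and $g\to e^{i\theta}$ in $C^1$ as $\Omega\to\infty$. In the strip $0\le\mathrm{Re}\,\zeta\le3$, the inverse $\mathcal T_\zeta^{-1}$ exists on $L^2(S^1)$ and is holomorphic for $\zeta\ne q$. Uniformly,*

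$$
\|\mathcal T_\zeta^{-1}\|\le C(1+|\zeta-q|^{-1}),
$$

*and the residue at $q$ has range $\mathbb Cg$.*

The proof is given in Appendix B. We put $\Phi=r^qg(\theta)$, and take $\Omega$ so large that $s<q_1<\sigma+1$.

We now define

$$
u(z)=\int_0^\infty e^{-i\omega t}\langle f(x_t)\rangle\,dt,\qquad \Psi=\ell+u, \tag{13}
$$

where the free unit is started at $z$.

**Lemma 3.** *The function $u$ is smooth off the origin, solves $(i\omega-L)u=f$, and satisfies $|u|\le CV$ uniformly. There are a quadratic form $Q$ with coefficients $O(1/\Omega)$ and a number $\Gamma_1$ such that*

$$
u=Q+\Gamma_1\Phi+h_1,\qquad |\Gamma_1|+\int_{r<1}\frac{|h_1|^2}{r^{2\sigma+2}}\,\frac{dr}{r}\,d\theta\le C \tag{14}
$$

*uniformly. For fixed $\Omega$ we have $|\nabla^jh_1|\le Cr^{\sigma+1-j}$ for $r\le1/2$ and $j\le2$, and on the whole plane*

$$
|\nabla u|\le C(r^{s-1}+r^{m/s}),\qquad |X^2u|\le CV,\qquad |\partial_xh_1|\le C(r^\sigma+r^K). \tag{15}
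$$

*Proof.* **Global bounds.** Since $|f|\le CV$, Eq. (11) shows that the integral (13) converges and that $|u|\le CV$. Since $|f'(x)|^s\le C(1+r^m)$, Eq. (12) and Jensen's inequality give the local Lipschitz bound $|\nabla u|\le C(1+r^{m/s})$. The resolvent (13) solves $(i\omega-L)u=f$ in distributions, so it is smooth off the origin.

On quadratic forms $L_0=\Omega\partial_\theta+O(1)$, and $\partial_\theta$ has the eigenvalues $0,\pm2i$. Hence $(i\omega-L_0)Q=a_2x^2$ has a solution $Q=O(1/\Omega)$. The function $h=u-Q$ satisfies

$$
(i\omega-L)h=S:=a_3x^3+f\,\partial_xQ. \tag{16}
$$

On bounded sets, $h=O(r^s)$ and $S=O(r^3)$ uniformly.

**Energy estimate.** We use the measure $r^{-1}dr\,d\theta$, for which $X$ has bounded divergence. We multiply Eq. (16) by $\chi^2\bar h$, where $\chi$ is a translate of a fixed cutoff in $\ln r$, integrate, and take the real part. The terms $i\omega$ and $\Omega\partial_\theta$ drop out. Integration by parts leaves

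$$
\|\chi Xh\|^2\le C\big(\|\chi Xh\|\,\|h\|+\|h\|^2+\|S\|\,\|h\|\big),
$$

where the norms are $L^2$ norms on the support of $\chi$. Therefore the norm of $Xh$ on the ring $e^{-n}\le r\le e^{1-n}$ is uniformly $O(e^{-ns})$ for $n\ge0$.

**Mellin transform.** Now let $\chi$ be a radial cutoff, equal to 1 for $r\le1$ and to 0 for $r\ge2$. Then

$$
(i\omega-L_0)(\chi h)=S_1:=\chi S+\chi\,(a_2x+a_3x^2)Xh-[L_0,\chi]h .
$$

The commutator involves only $h$ and $Xh$, and its coefficients do not depend on $\Omega$. Thus $S_1$ has norm $O(e^{-n(s+1)})$ on the $n$th ring, and $r^{-\sigma-1}S_1$ is uniformly bounded in $L^2$.

Let $\hat S_1(\zeta)=\int r^{-\zeta}S_1\,dr/r$. It is holomorphic for $\mathrm{Re}\,\zeta<s+1$. By Plancherel's theorem, it has uniformly bounded $L^2$ norms on the vertical lines $\sigma\le\mathrm{Re}\,\zeta\le\sigma+1$.

On the line $\mathrm{Re}\,\zeta=\sigma$, the transform of $\chi h$ equals $-\mathcal T_\zeta^{-1}\hat S_1$. Indeed, the difference is a distribution annihilated by $\mathcal T_\zeta$, so it is smooth by hypoellipticity and vanishes by Lemma 2. That lemma allows us to move the inversion integral to $\mathrm{Re}\,\zeta=\sigma+1$. The only pole crossed is $q$, and it contributes $\Gamma_1r^qg$ with $\Gamma_1$ uniformly bounded. Plancherel's theorem on the new line gives Eq. (14).

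**Pointwise bounds.** We fix $\Omega$. We have

$$
(i\omega-L)h_1=S+\Gamma_1f\,\partial_x\Phi ,
$$

and the derivatives of order $j$ of the right side are $O(r^{\sigma+1-j})$ for $r\le1$. With $\Theta=\alpha_c^{-2}(a_2x+a_3x^2/2)$, the operator $e^\Theta Le^{-\Theta}$ is $L_0$ plus multiplication by a polynomial.

We dilate each small ring to a fixed one. This leaves $L_0$ unchanged, and the dilated polynomials remain bounded with all their derivatives. We may thus iterate Eq. (10) for $e^\Theta h_1$, starting from Eq. (14). Sobolev's embedding gives $|\nabla^jh_1|\le Cr^{\sigma+1-j}$.

This proves Eq. (15) on bounded sets. For large $r$, we use the global gradient bound and

$$
\tfrac12\alpha_c^2X^2u=i\omega u-f-X_0u,\qquad |X_0u|\le Cr^{3+m/s}\le Cr^K. \qquad\blacksquare
$$

The number $\Gamma_1$ describes the nonlinear range of a unit. A second coefficient describes how the mean field feeds that range. Let $\mathcal U(t,t')$ be the linear stochastic flow with generator $L_0$, and put

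$$
Z_t=J\int_{-\infty}^t\mathcal U(t,t')\binom10\,\mathrm{Re}(\kappa e^{i\omega t'})\,dt' .
$$

Equation (12) with $z=0$ shows that this integral converges and that $\langle|Z_t|^s\rangle\le C$ uniformly. The process $Z_t$ is the linear unit driven by the mean field $\mathrm{Re}(\kappa e^{i\omega t})$, and its law has period $2\pi/\omega$. We define

$$
\Gamma_2=\frac{J\omega}{2\pi}\int_0^{2\pi/\omega}e^{-i\omega t}\,\mathrm{Re}(\kappa e^{i\omega t})\,\langle\partial_x\Phi(Z_t)\rangle\,dt,\qquad \Gamma=\Gamma_1\Gamma_2. \tag{17}
$$

The expectation is finite because $q_1-1<s$.

**Lemma 4.** *For sufficiently large $\Omega$, both $\Gamma_1$ and $\Gamma_2$ are nonzero.*

The proof is given in Appendix C.

### 2.4 Proof of Theorem 1

From now on $\Omega$ is fixed. Part (c) and $\Gamma\ne0$ follow from Lemmas 2 and 4.

**An exact equation.** For $\beta=I=0$, the generator of Eq. (2) is $L+\epsilon X^2+J\mu_1\partial_x$. Itô's formula applies to $V$ and $\Psi$. In fact, cutting off $V$ or $u$ in a disk of radius $r_0$ about the origin changes the generator terms by $O(r_0^{s-1})$, and all terms are dominated by $C(1+\sup_t|z_t|^K)$ or have a favorable sign.

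Since $L\ell=i\omega\ell-Jx+f$, Lemma 3 gives $L\Psi=i\omega\Psi-Jx$. The expectation of $-Jx$ cancels $J\mu_1\partial_x\ell=J\mu_1$, and we obtain

$$
\dot A=i\omega A+\epsilon\mu_1+\epsilon\langle X^2u\rangle+J\mu_1\langle\partial_xu\rangle. \tag{18}
$$

For $M\le1$, Lemma 3 and Jensen's inequality imply

$$
|A-w|\le CM^s,\qquad |\mu_1|\le CM,\qquad |\dot A-i\omega A|\le C(|\epsilon|+M^{s-1})M. \tag{19}
$$

**Part (a).** For small $|\epsilon|$ and $M$, Eq. (11) and Young's inequality give, in the sense of upper derivatives,

$$
\frac{d}{dt}M^s\le-\frac\gamma2M^s+C|\mu_1|^s\le-\frac\gamma4M^s+C_0|A|^s .
$$

The second inequality uses $|\mu_1|\le C|A|+CM^s$. We choose $B$ so that $B^s\ge8C_0/\gamma$, and also so that $V(z)^{1/s}\le B|\Psi(z)|$ for small $z$.

If $M\ge B|A|$, then $\ln M$ decreases at a rate of at least $\gamma/(8s)$. If $M\le2B|A|$, then Eq. (19) shows that $\ln|A|$ changes at the small rate $O(|\epsilon|+M^{s-1})$. Hence $\ln(M/|A|)$ decreases at a fixed rate whenever $B\le M/|A|\le2B$. This proves (a). It also gives a fixed $t_1$ such that, while $M$ remains small,

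$$
M(0)\le2B|A(0)|\quad\Longrightarrow\quad M(t)\le B|A(t)|\ \text{ for }t\ge t_1. \tag{20}
$$

**Part (b).** We fix a multiple $T$ of $2\pi/\omega$, write $A(0)=Re^{i\phi}$, and let $R,\epsilon\to0$. All estimates below hold simultaneously for the initial laws in question. On $[0,T]$, the preceding argument and Eq. (19) give

$$
M(t)\le4BR,\qquad w(t)=Re^{i(\omega t+\phi)}+O(|\epsilon|R+R^s). \tag{21}
$$

We multiply Eq. (18) by $e^{-i\omega t}$, integrate over $[0,T]$, and insert $u=Q+\Gamma_1\Phi+h_1$. There are four contributions to $A(T)-A(0)$.

(i) By Eqs. (15) and (21), the two terms containing $\epsilon$ give $\frac12T\kappa\epsilon A(0)+o(|\epsilon|R)$.

(ii) The product $\mu_1\langle\partial_xQ\rangle$ is a quadratic form in $w$ and $\bar w$. Its leading part contains only the frequencies $0$ and $\pm2\omega$, so it integrates to zero against $e^{-i\omega t}$. The rest is $O(|\epsilon|R^2+R^{1+s})$.

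(iii) The term $h_1$ gives $O(R^{1+\sigma})$ by Eq. (15).

(iv) By homogeneity, the term $\Phi$ gives

$$
\Gamma_1R^{\,q}J\int_0^Te^{-i\omega t}\,\frac{\mu_1(t)}{R}\,\big\langle(\partial_x\Phi)(z_t/R)\big\rangle\,dt. \tag{22}
$$

To evaluate (22), let $\tilde Z_t$ be the linear unit with noise strength $\alpha_c$ and mean field $\mathrm{Re}(\kappa e^{i(\omega t+\phi)})$, started at $z_0/R$ and driven by the same noise as $z_t$. The coefficients of the equation for $z_t/R$ approach those for $\tilde Z_t$ uniformly on compact sets, and the initial values are bounded in $L^s$. Therefore $\sup_{t\le T}|z_t/R-\tilde Z_t|\to0$ in probability. Both processes are bounded in $L^s$, while $\partial_x\Phi$ is continuous and grows with the power $q_1-1<s$. By uniform integrability, we may replace $z_t/R$ by $\tilde Z_t$ in (22) with an error $o(R^{q_1})$.

Next let $Z_t^\phi$ be the periodic linear process with the same mean field and noise as $\tilde Z_t$. It has the law of $Z_{t+\phi/\omega}$. Equation (12) gives $\langle|\tilde Z_t-Z^\phi_t|^s\rangle\le Ce^{-\gamma t}$, with $C$ independent of $T$. With $j=\min(1,q_1-1)$, we have

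$$
|\partial_x\Phi(z)-\partial_x\Phi(z')|\le C|z-z'|^{j}(|z|+|z'|)^{q_1-1-j}.
$$

By Hölder's inequality, $\langle\partial_x\Phi(\tilde Z_t)\rangle-\langle\partial_x\Phi(Z_t^\phi)\rangle$ decays exponentially in $t$. In view of Eq. (17), expression (22) equals

$$
R^{\,q}e^{i\phi}\,[\,T\Gamma+O(1)+o(1)\,],
$$

where the constant in $O(1)$ does not depend on $T$.

Since $q_1<1+\sigma<1+s$, contributions (ii) and (iii) are $o(|\epsilon|R+R^{q_1})$. We first take $T$ so large that the $O(1)$ term is below $\delta T/2$, and then take $R$ and $\epsilon$ small. This proves Eq. (7). $\blacksquare$

## 3. STOCHASTIC BIFURCATION

Under the hypotheses of Theorem 1(b), and for $R$ and $|\epsilon|$ small enough, Eq. (7) implies

$$
\left|\frac{|A(T)|}{R}-1-T\,G_\epsilon(R)\right|\le2\delta T\big(|\epsilon|+R^{q_1-1}\big), \tag{23}
$$

where

$$
G_\epsilon(R)=\frac\epsilon2+|\Gamma|R^{q_1-1}\cos(q_2\ln R+\arg\Gamma).
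$$

The function $G_0$ changes from positive to negative as $R$ increases through each of the values

$$
R_k=\exp\!\Big[\frac{\pi/2-\arg\Gamma-2\pi k}{q_2}\Big],\qquad k\in\mathbb Z .
$$

### 3.1 Coexisting oscillations

**Theorem 2.** *Assume (3) and let $\Omega$ be sufficiently large. For every sufficiently small $\delta_1>0$ there are $k_0$, $T>0$, $c_0>0$ and numbers $\beta_k>0$ with the following property. Let*

$$
k\ge k_0,\qquad |\epsilon|\le c_0R_k^{\,q_1-1},\qquad |\beta|+|I|\le\beta_k .
$$

*Then the time-$T$ evolution of Eq. (2) maps a set $\mathcal O_k$ of laws into itself. This set is open in the Wasserstein topology of order $K$, and it contains the point masses at all $z$ with $|\ell(z)|=R_k$. Every solution starting in $\mathcal O_k$ satisfies*

$$
\big||w(t)|-R_k\big|\le\delta_1R_k,\qquad |\dot w-i\omega w|\le\delta_1|w|\qquad\text{for all }t\ge0, \tag{24}
$$

*and at least one of these solutions is periodic.*

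*In particular, for $\beta=I=0$ there are infinitely many disjoint trapping regions and distinct periodic solutions at $\alpha=\alpha_c$. For small $\epsilon\ne0$ of either sign, their number is at least*

$$
\frac{q_2}{2\pi(q_1-1)}\,\ln\frac1{|\epsilon|}-O(1).
$$

*Proof.* Let $R_\pm=R_ke^{\pm\vartheta}$, where $\vartheta>0$ satisfies $e^{2\vartheta}\le3/2$, $q_2\vartheta<\pi/2$ and $e^\vartheta-1\le\delta_1/2$. Regarding $A$ and $M$ as functions of the law, we define

$$
\mathcal O_k=\{R_-<|A|<R_+,\ M<2BR_-\}.
$$

Let $\mathcal O_k'$ be the same set with non-strict inequalities. The set $\mathcal O_k$ is open, and by our choice of $B$ it contains the stated point masses for large $k$. Every law in $\mathcal O_k'$ satisfies $0<M\le2B|A|$. Below, $o(\cdot)$ refers to $k\to\infty$.

**Multiplicative noise only.** Let $\beta=I=0$. We have

$$
G_0(R)=-|\Gamma|R^{q_1-1}\sin[q_2\ln(R/R_k)].
$$

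We choose $\delta$ and $c_0$ small compared with $|\Gamma|\sin(q_2\vartheta/2)$. We then choose $T\ge t_1+\pi/\omega$ as in Theorem 1(b).

If $\vartheta/2\le|\ln(R/R_k)|\le\vartheta$, Eq. (23) shows that in time $T$ the amplitude moves toward $R_k$ by at least $c_1R_k^{q_1}$, with a fixed $c_1>0$. Throughout $[R_-,R_+]$, it moves by at most $O(R_k^{q_1})=o(R_k)$. Together with Eq. (20), this shows that every solution starting in $\mathcal O_k'$ satisfies

$$
R_-+c_1R_k^{q_1}\le|A(T)|\le R_+-c_1R_k^{q_1},\qquad M(T)\le BR_+\le\tfrac32BR_- . \tag{25}
$$

Thus $\mathcal O_k'$ is mapped into $\mathcal O_k$. Between multiples of $T$, Eq. (24) follows from Eqs. (4) and (21) and the bound $|\langle f\rangle|\le CM^s$.

**Additive noise and input.** We compare two solutions with the same initial variable and noise, one of which has $\beta=I=0$. Itô's formula, the one-sided Lipschitz bound and Gronwall's lemma give

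$$
\langle|z_t-z_t'|^K\rangle\le C(|\beta|+|I|)^K,\qquad 0\le t\le2T .
$$

Moreover $|\nabla V|+|\nabla\Psi|\le C(1+r^{K-1})$. We may therefore choose $\beta_k\le R_k^4$ so that $A$, $w$ and $M^s$ change by at most $R_k^4$ on this interval, for all initial laws in $\mathcal O_k'$. The margins in Eq. (25) absorb these changes. Hence the invariance of $\mathcal O_k$ and Eq. (24) remain valid.

**A periodic solution.** Let $\mathcal K$ consist of the laws in $\mathcal O_k'$ for which $A$ is real and positive. It is nonempty: for $\beta=I=0$, a solution starting at one of the stated point masses reaches it within one revolution. It is convex because $A$ and $M^s$ are linear in the law. Since $|\Psi|\le C(1+r^{K-2})$, the functional $A$ is weakly continuous on sets with bounded $K$th moments. Also $M$ is weakly lower semicontinuous. Hence $\mathcal K$ is compact and metrizable in the weak topology.

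For $\nu\in\mathcal K$ and $t\in\mathcal I=[T-\pi/(2\omega),\,T+\pi/(2\omega)]$, let $\nu_t$ be the law at time $t$, and let $\phi(\nu,t)$ be the principal argument of $A(\nu_t)$. Both depend continuously on $(\nu,t)$. We have $\phi=\omega(t-T)+o(1)$, so $\phi$ is negative at the left end of $\mathcal I$ and positive at the right end.

We claim that $\phi(\nu,t)=0$ implies $\nu_t\in\mathcal K$. First let $\beta=I=0$. Equation (7) gives $\phi(\nu,T)=O(R_k^{q_1-1})$, and by Eq. (19) the argument increases with speed at least $\omega/2$. Hence $t-T=O(R_k^{q_1-1})$. Using Eq. (19) again, we get $|A(t)|-|A(T)|=o(R_k^{q_1})$. The claim now follows from Eqs. (20) and (25). The errors $R_k^4$ caused by $\beta$ and $I$ do not affect this reasoning.

Thus $(\nu,t)\mapsto\nu_t$ maps the closed set $\{\phi=0\}$ into $\mathcal K$. Dugundji's theorem [18] states that a continuous map from a closed subset of a metric space into a convex subset of a locally convex space extends continuously to the whole metric space, with values in that convex set. Let $\mathcal F:\mathcal K\times\mathcal I\to\mathcal K$ be such an extension, and let $\mathrm{pr}$ be the nearest-point projection onto $\mathcal I$. By the Schauder-Tychonoff theorem, the map

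$$
(\nu,t)\longmapsto\big(\mathcal F(\nu,t),\ \mathrm{pr}[\,t-\phi(\nu,t)/\omega\,]\big)
$$

has a fixed point. The signs of $\phi$ exclude the ends of $\mathcal I$. At the fixed point we therefore have $\phi=0$ and $\nu_t=\nu$. This solution is periodic, and it is not stationary because of Eq. (24). By the margins above, $\nu$ lies in $\mathcal O_k$.

Finally $R_{k+1}/R_k=e^{-2\pi/q_2}$. The amplitude intervals in Eq. (24) are thus disjoint for small $\delta_1$. Counting the admissible $k$ gives the last assertion. $\blacksquare$

### 3.2 The bifurcation curve

We next show that all small periodic solutions lie near one curve, which oscillates in $\ln R$.

**Theorem 3.** *Assume (3), let $\Omega$ be sufficiently large, and let $\beta=I=0$. For every $\delta_1>0$ there is $M_*>0$ with the following property. If $|\epsilon|\le M_*$, then every periodic solution other than the rest state with $\sup_tM(t)\le M_*$ satisfies*

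$$
\big|\epsilon+2|\Gamma|R^{\,q_1-1}\cos(q_2\ln R+\arg\Gamma)\big|\le\delta_1R^{\,q_1-1},\qquad R=|A(t)|, \tag{26}
$$

*at all times. The infimum $R_{\min}(\epsilon)$ of $\sup_t|w(t)|$ over these solutions satisfies*

$$
R_{\min}(\epsilon)\asymp|\epsilon|^{1/(q_1-1)}\qquad\text{as }\epsilon\to0\text{ from either side.} \tag{27}
$$

*Proof.* Such a solution has $M>0$ and does not decay. By Theorem 1(a) and periodicity, $M\le B|A|$ at all times. We fix a small $\delta$ and a corresponding $T$. If $M_*$ is small, Eq. (23) applies from every starting time.

Suppose that $G_\epsilon(R)/(|\epsilon|+R^{q_1-1})>4\delta$ at $R=R^*:=|A(t_0)|$. This quotient is Lipschitz in $\ln R$, with a constant independent of $\epsilon$. It therefore exceeds $3\delta$ on an interval $[R^*,(1+\delta')R^*]$, where $\delta'$ depends only on $\delta$.

Consider the sequence $|A(t_0+nT)|$. Whenever it is in this interval, its next step is an increase by at least a fixed positive amount. For small $M_*$, all its steps are relatively so small that it cannot pass from above the interval to below $(1+\delta'/2)R^*$. Hence all terms with $n\ge1$ exceed $R^*$ by a fixed positive amount. This contradicts periodicity, because $nT$ returns arbitrarily close to zero modulo the period.

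A quotient below $-4\delta$ is excluded in the same way. Thus $|G_\epsilon(R)|\le4\delta(|\epsilon|+R^{q_1-1})$ along the solution. For small $\delta$ this gives first $|\epsilon|\le CR^{q_1-1}$, and then Eq. (26).

Since $w=A+O(|A|^s)$, the lower bound in Eq. (27) follows. The upper bound follows from Theorem 2, with the largest $k$ for which $|\epsilon|\le c_0R_k^{q_1-1}$. $\blacksquare$

## 4. DISCUSSION

At a nondegenerate classical Hopf point there is one small cycle, on one side of the threshold, with amplitude of order $|\epsilon|^{1/2}$. Under our assumptions, small cycles exist on both sides, their number diverges at the threshold, and the exponent is $1/(q_1-1)$. As $\Omega\to\infty$, this exponent tends to $1/(q_0-1)$, which decreases from about $3.8$ to $1/2$ as $J$ crosses the interval (3).

The oscillating curve (26) resembles the branch of cycles near a Shilnikov homoclinic orbit [19]. Here, however, the oscillations accumulate at the equilibrium itself, and they appear upon varying the single parameter $\alpha$.

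These results also bear on moment methods. For $\beta=I=0$, the part of the AMM Jacobian [5] which governs the means at the rest state agrees with Eq. (4). Its eigenvalues therefore cross the imaginary axis exactly at $\alpha_c$.

The AMM, like any truncation of moments or cumulants, is a polynomial system of differential equations. Suppose that such a system has a simple pair of imaginary eigenvalues and no other critical eigenvalue. The Lyapunov-Schmidt reduction [20] identifies its small cycles with the zeros of one analytic function of the amplitude. At the threshold it then has either no sufficiently small cycles or a continuum of them. In contrast, Theorems 2 and 3 give cycles which accumulate at the rest state and are separated by gaps. A polynomial closure with a simple Hopf point cannot reproduce this at any order.

Our results have several limitations.

First, we have not estimated how large $\Omega$ must be, so we do not claim that the numerical parameters of Ref. [5] are covered. For those parameters, the interval (3) is approximately $0.013<J<0.088$. A formal use of Eq. (8) at $J=0.05$ gives $q\approx2.08+0.05i$, and hence an exponent of about $0.92$.

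Second, $q_2$ is small for large $\Omega$, so that successive amplitudes $R_k$ are extremely far apart. In this regime a simulation might detect the real part of $q$, but it would not resolve the sequence $R_k$.

Third, the stability which we have proved is that of the trapping regions. We have not shown that the periodic solution in each region is unique or attracts all its neighbors.

Finally, finite $N$ and couplings outside the interval (3) have not been treated.

## 5. CONCLUSION

We have analyzed the onset of collective oscillations from the rest state in the infinite FN ensemble with linear multiplicative noise. Under condition (3), and for sufficiently large $\Omega$, the results are as follows.

(a) Without additive noise and input, the amplitude equation has the nonlinear term $\Gamma|A|^{q-1}A$, with $\Gamma\ne0$ and a nonreal exponent $q$.

(b) In the same case, infinitely many collective oscillations coexist at the threshold. On either side, the smallest one near the rest state has an amplitude of order $|\alpha-\alpha_c|^{1/(\mathrm{Re}\,q-1)}$.

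(c) Any finite number of these oscillations persists under sufficiently weak additive noise and constant input.

## Appendix A: Proof of Lemma 1

We attach to the free unit a nonzero vector $v$, with polar angle $\varphi$, which obeys

$$
\dot v_1=[a+j(x)]v_1-\Omega v_2+\alpha_cv_1\circ\dot W,\qquad \dot v_2=\Omega v_1-d\,v_2 .
$$

We use two choices of $j$. For $j=f'$ we have $v_t=\mathcal U_tv_0$. For $j=f(x)/x$ the diagonal $v=z$ is invariant.

The joint generator is $\Omega\mathcal R+\mathcal L'$, where $\mathcal R=\partial_\theta+\partial_\varphi$ and $\mathcal L'$ does not depend on $\Omega$. We have $\mathcal L'|v|^s=E|v|^s$, with

$$
E=\frac{\alpha_c^2}{2}\big(s^2\cos^4\varphi+2s\cos^2\varphi\sin^2\varphi\big)+s[a+j(x)]\cos^2\varphi-sd\sin^2\varphi .
$$

Since $a_3<0$, we have $E\le E_0$ for a constant $E_0>0$.

Let $\bar E$ be the average of $E$ over simultaneous rotations of $z$ and $v$. The term in $a_2$ is odd and averages to zero, while the term in $a_3$ is nonpositive. Using $a-d=-J-\alpha_c^2/2$, we get

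$$
\bar E\le\frac{3\alpha_c^2}{16}\,s(s-p)=:-4\gamma_0<0. \tag{A1}
$$

There is a polynomial $E_1$ in $x,y,\cos\varphi,\sin\varphi$ with $\mathcal RE_1=E-\bar E$.

For even $m$, direct differentiation gives

$$
\frac{\mathcal L'(|v|^sr^m)}{|v|^sr^m}\le E_0-md+\frac{x^2}{r^2}\big[C_m+m(a_2x+a_3x^2)\big]\le E_0-md+\frac{C_m'}{r^2}.
$$

We choose $m$ with $md\ge E_0+2$ and $m(1-1/s)\ge3$. Then, for some $C'>0$,

$$
\mathcal L'(|v|^sr^m)\le(C'-r^m)|v|^s. \tag{A2}
$$

Let $\eta=\gamma_0/C'$. Let $\chi(r)\in[0,1]$ be a compactly supported smooth cutoff which equals 1 wherever $\eta r^m/2\le E_0+4\gamma_0$. We put

$$
H(z,v)=|v|^s\big(1+\eta r^m-\Omega^{-1}\chi E_1\big).
$$

For large $\Omega$, this is uniformly comparable to $|v|^s(1+r^m)$. Equations (A1) and (A2) give

$$
(\Omega\mathcal R+\mathcal L')H\le|v|^s\big[\chi\bar E+(1-\chi)E+\gamma_0-\eta r^m+O(\Omega^{-1})\big]\le-\Big(2\gamma_0+\frac\eta2r^m\Big)|v|^s\le-\gamma H .
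$$

For $j=f'$, Itô's formula and Fatou's lemma yield Eq. (12). For $j=f(x)/x$, the function $V(z)=H(z,z)$ satisfies Eq. (11). $\blacksquare$

## Appendix B: Proof of Lemma 2

Norms, inner products and integrals refer to the normalized measure on the circle. We write $e_n=e^{in\theta}$ and $\tau=\mathrm{Im}\,\zeta$, and keep $0\le\mathrm{Re}\,\zeta\le3$. By Eq. (9),

$$
\mathcal T_\zeta=\Omega(\partial_\theta-i)+\mathcal B,\qquad 
\mathcal B=\frac{\alpha_c^2}{2}D^2+(a+d)D-d\,\zeta+i(\Omega-\omega),
$$

where $D=\zeta\cos^2\theta-\sin\theta\cos\theta\,\partial_\theta$. The operator $D+D^*$ is multiplication by $2\,\mathrm{Re}\,\zeta\cos^2\theta+\cos2\theta$. Hence, for smooth $v$,

$$
\mathrm{Re}(\mathcal T_\zeta v,v)\le-\frac{\alpha_c^2}{4}\|Dv\|^2+C\|v\|^2, \tag{B1}
$$

with $C$ independent of $\Omega$ and $\tau$.

**Fredholm property.** We write $\mathcal T_\zeta=\mathsf a\,\partial_\theta^2+(\Omega+\mathsf b)\partial_\theta+\mathsf c$. The function $\mathsf a=\frac12\alpha_c^2\sin^2\theta\cos^2\theta$ is real, and $\mathrm{Re}\,\mathsf b$ is bounded throughout the strip. We have

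$$
\mathrm{Re}(\mathcal T_\zeta v,v')=\int\Big(\Omega+\mathrm{Re}\,\mathsf b-\frac{\mathsf a'}2\Big)|v'|^2+\mathrm{Re}(\mathsf cv,v').
$$

For large $\Omega$ this gives $\|v\|_{H^1}\le C_{\zeta,\Omega}(\|\mathcal T_\zeta v\|+\|v\|)$. Since $\mathcal T_\zeta-\mathcal T_{\zeta'}$ has order one, the closures of these operators have a common domain, which is compactly embedded in $L^2$.

By Eq. (B1), $\mathcal T_\zeta-C-1$ is injective and has closed range. A vector orthogonal to its range is smooth by hypoellipticity of the adjoint, and so it vanishes by Eq. (B1). Therefore $\mathcal T_\zeta$ is a holomorphic family of Fredholm operators of index zero.

**Large $|\tau|$.** Suppose that $v$ is smooth, $\|v\|=1$ and $\|\mathcal T_\zeta v\|\le1$. Equation (B1) gives $\|Dv\|\le C$. For a fixed smooth real function $\psi$, we then have $(D^2v,\psi v)=(Dv,D^*(\psi v))=O(1)$. Testing $\mathcal T_\zeta v$ against $\psi v$ yields

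$$
(v',\psi v)=i\,\frac{\omega+d\,\tau}{\Omega}\int\psi|v|^2+O(\Omega^{-1}). \tag{B2}
$$

The real part says that $\int\psi'|v|^2=O(\Omega^{-1})$.

We fix a smooth $\psi_0\ge0$ with mean 1, supported in $(\pi/6,\pi/3)$. Since $\psi_0-1$ is a derivative, $\int\psi_0|v|^2=1+O(\Omega^{-1})$. On the support of $\psi_0$,

$$
v'=\zeta\cot\theta\;v-\frac{Dv}{\sin\theta\cos\theta}.
$$

The imaginary part of Eq. (B2) therefore gives

$$
\tau\int\psi_0\Big(\cot\theta-\frac d\Omega\Big)|v|^2=O(1).
$$

Thus $|\tau|<\tau_0$ for a constant $\tau_0$ independent of large $\Omega$. Consequently $\mathcal T_\zeta$ is invertible for $|\tau|\ge\tau_0$, with $\|\mathcal T_\zeta^{-1}\|\le1$.

**Bounded $|\tau|$.** Let $|\tau|\le\tau_0$. Let $\Pi$ be the orthogonal projection onto $e_1$, and put

$$
\mathcal N=\partial_\theta-i+\Pi,\qquad \mathcal T_\zeta^+=\mathcal T_\zeta+\Omega\Pi=\Omega\mathcal N+\mathcal B .
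$$

The operator $\mathcal N$ is an isomorphism from $H^{j+1}$ onto $H^j$. For $j=0,1$, integration by parts gives

$$
\big|\mathrm{Re}(\partial_\theta^j\mathcal Bv,\partial_\theta^j\mathcal Nv)\big|\le C\|v\|_{H^{j+1}}^2,
$$

because the term of highest order is $\mathrm{Re}\int\mathsf a\,v^{(j+2)}\bar v^{(j+1)}=-\frac12\int\mathsf a'|v^{(j+1)}|^2$. It follows that

$$
\|v\|_{H^{j+1}}\le C\Omega^{-1}\|\mathcal T_\zeta^+v\|_{H^j},\qquad j=0,1. \tag{B3}
$$

Since its index is zero, $\mathcal T_\zeta^+$ has a holomorphic inverse $\mathcal S_\zeta$. By hypoellipticity, this inverse preserves smoothness. We define

$$
g_\zeta=\Omega\mathcal S_\zeta e_1,\qquad \mathcal E(\zeta)=\Omega[1-(g_\zeta,e_1)].
$$

Then $\mathcal T_\zeta g_\zeta=\mathcal E(\zeta)e_1$, and wherever $\mathcal E\ne0$,

$$
\mathcal T_\zeta^{-1}v=\mathcal S_\zeta v+\frac{\Omega(\mathcal S_\zeta v,e_1)}{\mathcal E(\zeta)}\,g_\zeta. \tag{B4}
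$$

Applying Eq. (B3) to the remainder, we find

$$
g_\zeta=e_1-\Omega^{-1}\mathcal N^{-1}\mathcal Be_1+\Omega^{-2}(\mathcal N^{-1}\mathcal B)^2e_1+O(\Omega^{-3})\quad\text{in }H^2 .
$$

In particular $g_\zeta\to e_1$ in $C^1$. With $\mathcal B_{nl}=(\mathcal Be_l,e_n)$, we also obtain

$$
\mathcal E=\mathcal B_{11}-\frac{\mathcal B_{11}^2}{\Omega}-\frac i\Omega\sum_{n\ne1}\frac{\mathcal B_{1n}\mathcal B_{n1}}{1-n}+O(\Omega^{-2}). \tag{B5}
$$

**The exponent.** We have

$$
De_n=\frac\zeta2e_n+\frac{\zeta-n}{4}e_{n+2}+\frac{\zeta+n}{4}e_{n-2}.
$$

This gives $\mathcal B_{11}=P(\zeta)+i(\Omega-\omega)$, where $\Omega-\omega=d^2/(2\Omega)+O(\Omega^{-3})$. Put $b_\zeta=2d+\frac12\alpha_c^2(\zeta-1)-J$. Only four terms occur in the sum in Eq. (B5):

| $n$ | $\mathcal B_{1n}\mathcal B_{n1}$ |
|---|---|
| $3$ | $b_\zeta^2(\zeta-1)(\zeta+3)/16$ |
| $-1$ | $b_\zeta^2(\zeta+1)^2/16$ |
| $5$ | $\alpha_c^4(\zeta-1)(\zeta+3)(\zeta-3)(\zeta+5)/1024$ |
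| $-3$ | $\alpha_c^4(\zeta-1)(\zeta+3)(\zeta+1)^2/1024$ |

Hence

$$
\mathcal E=P-\frac{P^2}{\Omega}-\frac i\Omega\left[\frac{b_\zeta^2-4d^2}{8}+\frac{\alpha_c^4(\zeta-1)(\zeta+3)}{256}\right]+O(\Omega^{-2}). \tag{B6}
$$

The only zero of $P$ in our rectangle is $q_0$. By Rouché's theorem, $\mathcal E$ has exactly one zero $q$ there, and it is simple. Moreover $|\mathcal E(\zeta)|\ge C^{-1}|\zeta-q|$ uniformly.

The equation $P(q_0)=0$ reads $J=\alpha_c^2(q_0-1)(3q_0+1)/(8q_0)$, so that $b_{q_0}=2d+h_0$. The bracket in Eq. (B6) thus equals $\Delta$ at $q_0$, which gives Eq. (8). The remaining assertions follow from Eqs. (B3) and (B4), with $g=g_q$. $\blacksquare$

## Appendix C: Proof of Lemma 4

It suffices to show that every sequence $\Omega\to\infty$ has a subsequence along which $\Gamma_1$ and $\Gamma_2$ have nonzero limits.

**The coefficient $\Gamma_1$.** By the uniform bounds in Lemma 3, we may assume that $\Gamma_1\to\Gamma_1^\infty$ and that $u\to u_\infty$ weakly on compact sets. Dividing $(i\omega-L)u=f$ by $\Omega$, we find $\partial_\theta u_\infty=iu_\infty$. Thus $u_\infty=U(r)e^{i\theta}$, with $|U|\le C(r^s+r^K)$. Equation (14) gives

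$$
\int_0^1|U-\Gamma_1^\infty r^{q_0}|^2\,r^{-2\sigma-2}\,\frac{dr}r<\infty. \tag{C1}
$$

Next we take the coefficient of $e^{i\theta}$ in $(i\omega-L)u=f$. The large terms combine to $i(\omega-\Omega)$, which tends to zero. In the limit, the terms in $a_2$ vanish by parity. With $k_3=3|a_3|/8$, we obtain

$$
\mathcal MU:=P(r\partial_r)U-k_3r^3\,\partial_rU=k_3r^3. \tag{C2}
$$

In particular $U$ is smooth for $r>0$, and $U_1=\mathrm{Re}\,U$ solves the same equation. Since $P(0)<0$, a real function $v$ with $\mathcal Mv>0$ cannot have a nonnegative local maximum.

For a large constant $C$ we have $\mathcal M(r^{K+1}+C)<0$. For every $\eta>0$, the function $v=U_1-\eta(r^{K+1}+C)$ therefore satisfies $\mathcal Mv>0$, and it is negative near $0$ and near $\infty$. It is thus negative everywhere. Hence $U_1\le0$, and the same maximum principle gives $U_1<0$.

Since $P(q_0)=0$, $P(3)>0$ and $q_0>1$, we have

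$$
\mathcal M(r^{q_0}+r^3)=P(3)r^3-k_3q_0r^{q_0+2}-3k_3r^5\ge0
$$

on some interval $(0,r_0]$. We choose $\eta>0$ so that $U_1+\eta(r^{q_0}+r^3)$ is negative at $r_0$. This function tends to zero at the origin, so the maximum principle gives $U_1\le-\eta r^{q_0}$ on $(0,r_0]$. Because $\sigma+1>q_0$, Eq. (C1) forces $\mathrm{Re}\,\Gamma_1^\infty\le-\eta<0$.

**The coefficient $\Gamma_2$.** We identify the plane with $\mathbb C$. Let $\pi_\Omega$ be the law of

$$
(\psi,\xi)=(\omega t\bmod2\pi,\ e^{-i\omega t}Z_t),
$$

where $t$ is uniformly distributed over one period. The $s$th moments of $\xi$ are uniformly bounded, so we may assume that $\pi_\Omega$ converges weakly.

For a smooth compactly supported function $v(\psi,\xi)$, Itô's formula over one period gives $\omega\int\partial_\psi v\,d\pi_\Omega=O(1)$. Here we use the fact that the rotation left in the variable $\xi$ has the bounded speed $\Omega-\omega$. The limit law is therefore the product of the uniform law in $\psi$ and a law $\pi_\infty$ in $\xi$.

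The mean $w_Z=\langle\ell(Z_t)\rangle$ is a bounded solution of

$$
\dot w_Z=i\omega w_Z-J\,\mathrm{Re}(\kappa w_Z)+J\,\mathrm{Re}(\kappa e^{i\omega t})
$$

on the whole time axis. By Eq. (12) the homogeneous solutions decay exponentially, so $w_Z=e^{i\omega t}$. As $|\ell(z)|\le\sqrt2|z|$, we get $\langle|Z_t|\rangle\ge1/\sqrt2$. Since $s>1$, this bound passes to the limit. Thus $\pi_\infty$ is not the point mass at zero.

By Lemma 2, $\partial_x\Phi$ converges uniformly on compact sets to

$$
\partial_x(|z|^{q_0-1}z)=\frac{q_0+1}{2}|z|^{q_0-1}+\frac{q_0-1}{2}|z|^{q_0-3}z^2 .
$$

It is bounded by $C(1+|z|^\sigma)$ with $\sigma<s$, so we may pass to the limit in Eq. (17). We use $\kappa\to1$, put $z=e^{i\psi}\xi$, and average against $e^{-i\psi}\cos\psi$. The result is

$$
\lim\Gamma_2=\frac J2\int\left[\frac{q_0+1}{2}|\xi|^{q_0-1}+\frac{q_0-1}{2}|\xi|^{q_0-3}\xi^2\right]d\pi_\infty .
$$

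Its real part is at least $\frac J2\int|\xi|^{q_0-1}\,d\pi_\infty>0$. $\blacksquare$

## References

[1] R. FitzHugh, Biophys. J. **1**, 445 (1961); J. Nagumo, S. Arimoto and S. Yoshizawa, Proc. IRE **50**, 2061 (1962).

[2] R. Rodriguez and H. C. Tuckwell, Phys. Rev. E **54**, 5585 (1996).

[3] J. A. Acebrón, A. R. Bulsara and W.-J. Rappel, Phys. Rev. E **69**, 026202 (2004).

[4] M. A. Zaks, X. Sailer, L. Schimansky-Geier and A. B. Neiman, Chaos **15**, 026117 (2005).

[5] H. Hasegawa, *Stochastic bifurcation in FitzHugh-Nagumo ensembles subjected to additive and/or multiplicative noises*, arXiv:cond-mat/0610028.

[6] M. Scheutzow, Stochastic Process. Appl. **20**, 323 (1985).

[7] E. Luçon and C. Poquet, Commun. Math. Phys. **373**, 907 (2020); Ann. Appl. Probab. **31**, 561 (2021).

[8] O. Faugeras and R. Veltz, *Bifurcation theory can predict behaviours of large assemblies of neurons*, arXiv:2612.39891.

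[9] T. Birner, K. Lippert, R. Müller, A. Kühnel and U. Behn, Phys. Rev. E **65**, 046110 (2002); arXiv:cond-mat/0108379.

[10] M. A. Muñoz, F. Colaiori and C. Castellano, Phys. Rev. E **72**, 056102 (2005); arXiv:cond-mat/0506635.

[11] H. Kesten, Acta Math. **131**, 207 (1973); C. M. Goldie, Ann. Appl. Probab. **1**, 126 (1991).

[12] P. H. Baxendale, Probab. Theory Relat. Fields **99**, 581 (1994).

[13] D. Sornette, Phys. Rep. **297**, 239 (1998).

[14] G. Blankenship and G. C. Papanicolaou, SIAM J. Appl. Math. **34**, 437 (1978).

[15] V. A. Kondrat'ev, Trans. Moscow Math. Soc. **16**, 227 (1967).

[16] G. dos Reis, W. Salkeld and J. Tugaut, Ann. Appl. Probab. **29**, 1487 (2019).

[17] L. Hörmander, Acta Math. **119**, 147 (1967); *The Analysis of Linear Partial Differential Operators III* (Springer, 1985), Sec. 22.2.

[18] J. Dugundji, Pacific J. Math. **1**, 353 (1951).

[19] P. Glendinning and C. Sparrow, J. Stat. Phys. **35**, 645 (1984).

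[20] M. Golubitsky and D. G. Schaeffer, *Singularities and Groups in Bifurcation Theory I* (Springer, 1985), Chap. VIII.
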